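# A sharp threshold for learning the oracle selective interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a confidence interval for the mean of a normal population is reported only if its observation exceeds those of $p$ rivals. Guaranteed coverage given this event forces infinite expected width, whereas an oracle who knows the rival means has an exact interval of bounded width. We ask when this oracle can be learned from the data as $p$ grows, and find a sharp threshold. With unit error variances, it lies at $\sqrt{(\log p)/2}$ for the distance from the median rival mean to the largest, and at variance $1/3$ for rival means with a sub-Gaussian upper tail. Below the threshold, a single plug-in procedure reproduces the endpoints, coverage, power and expected width of the oracle with polynomially small error. Above it, any procedure that performs as well as the oracle when the rivals are identical has worst-case selective coverage tending to zero. We also show that plugging in Gaussian posterior means fails on both sides of the threshold: the resulting interval converges to the one that ignores selection.

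*Keywords:* detection boundary, empirical Bayes, extreme values, selective inference, winner's curse.

## 1 Introduction

When a group is singled out because it outperformed many others, a confidence interval for its mean should reflect how hard the others were to beat. Andrews et al. (2024) account for this by conditioning on the observations from the rival groups. Their conditional interval has exact selective coverage, meaning coverage given the selection event, but its expected width is infinite (Kivaranovic and Leeb, 2021). Hoff and Tokdar (2025) showed that every procedure with exact selective coverage in the normal means model has this defect. Qu et al. (2026, Proposition 1) extended the conclusion to every procedure whose selective coverage is at least nominal. Shorter intervals are available if one randomizes the selection (Bakshi et al., 2026) or asks only for coverage on average over the possible winners (Zrnic and Fithian, 2024; Shi and Barber, 2026).

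Hoff and Tokdar (2025) proposed a way to keep both the selection rule and the selective criterion. They observed that an oracle who knows the rival means can form an exact interval without conditioning on the rival observations, and they approximated this interval by plugging in empirical Bayes estimates. With 50 rivals the approximation was good when the rival means were tightly grouped, and poorer when they were spread out. As far as we know, there is no theory for this or any other approximation to the oracle that uses only the original data.

In this article we ask whether the oracle can be learned at all. It is not clear that having more rivals helps. The oracle uses the rival means only through the distribution of the largest rival observation, and however many rivals there are, only a handful of observations fall where that distribution has its mass.

In Section 2 we show that linear shrinkage does not solve the problem. Even if the rival means have exactly the Gaussian shape that the prior assumes, the interval based on posterior means has selective coverage tending to zero. In Section 3 we determine when the problem can be solved. We consider classes of fixed mean vectors defined by an arbitrary bound on their upper tail, and show that the answer depends on whether the bound crosses an explicit curve. On one side of the curve, a procedure that does not know the class matches the oracle uniformly, even for selection events rarer than any power of $1/p$. On the other side, matching the oracle at three parameter values forces coverage to vanish at another.

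The curve is the sparsest portion of the boundary for detecting a sparse normal mixture (Ingster, 1997; Donoho and Jin, 2004), and our negative result uses the truncated second moment method of that literature. The positive result does not follow from detection theory, because the bulk of the rival means is unknown and there is no fixed null distribution to compare against. It rests on an inequality that extrapolates from the numbers of rivals above lower levels to the distribution of their maximum. Section 4 discusses what remains open, and the longer proofs are in the appendices.

## 2 Oracle and plug-in intervals

### 2.1 The oracle interval

Let $Y\sim N(\theta,1)$ and $X_j\sim N(\eta_j,1)$, $j=1,\dots,p$, be independent, and write $X\prec Y$ for the event that $Y$ exceeds every $X_j$. We use $\Pr$ for unconditional probability, and $P_{\eta,\theta}$ and $E_{\eta,\theta}$ for probability and expectation given $X\prec Y$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, let $\bar\Phi=1-\Phi$, and put
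$$
L=\sqrt{2\log p},\qquad H_\eta(y)=\prod_{j}\Phi(y-\eta_j),\qquad M_\eta(y)=\sum_j\bar\Phi(y-\eta_j).
$$
Thus $H_\eta$ is the distribution function of the largest rival observation, $M_\eta(y)$ is the expected number of rivals above $y$, and $1-M_\eta\le H_\eta\le e^{-M_\eta}$. We often use the bound $\bar\Phi(uL)\le \frac12p^{-u^2}$ for $u\ge0$, and the fact that $\bar\Phi(uL)=p^{-u^2+o(1)}$ for fixed $u>0$.

The selection probability is $c(\eta,\theta)=\int\phi(y-\theta)H_\eta(y)\,dy$. Under $P_{\eta,\theta}$ the density of $Y$ is $\phi(y-\theta)H_\eta(y)/c(\eta,\theta)$, and given $Y=y$ the $X_j$ are independent $N(\eta_j,1)$ variables truncated to $(-\infty,y)$. Fix $\alpha\in(0,1)$ and let $K=\log(2/\alpha-1)$. The equal-tailed oracle interval of Hoff and Tokdar (2025) can be written as
$$
C_\eta(y)=\{t:|\ell_\eta(t,y)|<K\},\qquad
\ell_\eta(t,y)=\log\frac{\int_y^\infty\phi(u-t)H_\eta(u)\,du}{\int_{-\infty}^y\phi(u-t)H_\eta(u)\,du}. \tag{1}
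$$
We abbreviate $C_\eta(Y)$ to $C_\eta$. By the probability integral transform, $P_{\eta,\theta}(\theta\in C_\eta)=1-\alpha$. A plug-in interval is $C_{\hat\eta}$ for some estimate $\hat\eta$.

**Lemma 1.** *For every $\eta$ and $y$, the function $\ell(t)=\ell_\eta(t,y)$ increases from $-\infty$ to $\infty$ and satisfies $|\ell''|\le(\ell')^2$. The width of the oracle interval satisfies*
$$
K\sqrt\alpha\le|C_\eta(y)|\le K\sqrt{2\pi(p+1)}.
$$

The proof is in Appendix A. The upper bound, which resembles one of Kivaranovic and Leeb (2020) for randomized selection, shows that the oracle and all plug-in intervals have finite expected width. Hoff and Tokdar proved this for the oracle when $p=1$.

### 2.2 Plugging in shrinkage estimates

Under a $N(m,v)$ prior the posterior mean of $\eta_j$ is $(1-\rho)m+\rho X_j$, where $\rho=v/(1+v)$. The Gaussian empirical Bayes interval of Hoff and Tokdar plugs in these values with $(m,v)$ estimated. They evaluate it at the normal quantiles
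$$
\eta_j=\sqrt v\,\Phi^{-1}\{(j-\tfrac12)/p\},\qquad j=1,\dots,p. \tag{2}
$$
Posterior means are known to be less dispersed than the parameters they estimate (Louis, 1984). Here this eventually removes the whole selection adjustment.

**Theorem 1.** *Fix $v>0$ and $\theta\in\mathbb R$, and let $\eta$ be given by (2). Let $\hat\eta_j=(1-\hat\rho)\hat m+\hat\rho X_j$. Suppose that, under $P_{\eta,\theta}$, $\hat m/L\to0$ in probability and $0\le\hat\rho\le r$ with probability tending to one, for some $r<\sqrt{v/(1+v)}$. Then the endpoints of $C_{\hat\eta}$ differ from $Y\pm\Phi^{-1}(1-\alpha/2)$ by $o_P(1)$, and $P_{\eta,\theta}(\theta\in C_{\hat\eta})\to0$.*

*Proof.* Let $u_0=\{1+r^2(1+v)\}^{1/2}$ and choose $u_0<u_1<u_2<\sqrt{1+v}$. For every $u$,
$$
\#\{j:\eta_j\ge u\}=\lfloor p\bar\Phi(u/\sqrt v)+\tfrac12\rfloor\le2p\bar\Phi(u/\sqrt v). \tag{3}
$$

We first locate $Y$. Let $x=vu_2/(1+v)$, which is less than $\sqrt v$. Counting only the rivals with $\eta_j\ge xL$ gives
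$$
M_\eta(u_2L)\ge p^{1-x^2/v-(u_2-x)^2+o(1)}=p^{1-u_2^2/(1+v)+o(1)},
$$
a positive power of $p$. Since $\max_j\eta_j\le\sqrt vL$, we have $H_\eta(\sqrt vL+L)\ge\frac12$, and so $c(\eta,\theta)\ge p^{-O(1)}$. Therefore
$$
P_{\eta,\theta}(Y\le u_2L)\le e^{-M_\eta(u_2L)}/c(\eta,\theta)\to0 .
$$

We next locate the maximum implied by $\hat\eta$. Let $S=\sum_j\bar\Phi(u_1L-rX_j^+)$. Selection makes each $X_j$ stochastically smaller, so by (3),
$$
E_{\eta,\theta}S\le p\bar\Phi(u_1L)+\sum_j\bar\Phi\Big(\frac{u_1L-r\eta_j}{\sqrt{1+r^2}}\Big)\le p\bar\Phi(u_1L)+2p\bar\Phi(u_1L/u_0)\to0 .
$$
When $0\le\hat\rho\le r$ we have $\hat\eta_j\le|\hat m|+rX_j^+$, and hence $H_{\hat\eta}(u_1L+|\hat m|)\ge1-S$.

It follows that $H_{\hat\eta}(Y+u)\to1$ in probability for each fixed $u$. By dominated convergence, $\ell_{\hat\eta}(Y+s,Y)\to\log\{\Phi(s)/\bar\Phi(s)\}$ in probability for each fixed $s$. Monotonicity in $s$ gives the convergence of the endpoints. The coverage tends to zero because $Y-\theta\to\infty$ in probability. $\square$

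Since $\rho<\sqrt\rho$, the theorem covers posterior means computed with the true hyperparameters or with any consistent estimates of them. It does not conflict with the favorable simulations of Hoff and Tokdar, because the effect builds slowly. For $v=1/4$ the true and plug-in maxima differ, to first order, by $0.093L$, which is only $0.26$ when $p=50$.

## 3 A threshold for adaptation

### 3.1 Classes of rival means

Let $m(\eta)$ be the median of the rival means, taken to be the $\lceil p/2\rceil$th largest, and let
$$
n_\eta(x)=\#\{j:\eta_j\ge m(\eta)+xL\}.
$$

**Definition 1.** An *envelope* is a nondecreasing, left-continuous function $I:(0,\infty)\to[0,\infty]$. It defines the class
$$
\mathcal H_p(I)=\{\eta\in\mathbb R^p:\ n_\eta(x)\le p^{1-I(x)}\text{ for all }x>0\}.
$$
The envelope is *subcritical* if $I(x)>x(2-x)$ for all $x\in[\frac12,1]$, and *supercritical* if $I(x)<x(2-x)$ for some $x\in(\frac12,1)$.

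The median is unknown, and the means below it are unrestricted. The two main examples are as follows.

- **Bounded range.** If $I=0$ on $(0,r]$ and $I=\infty$ beyond, the class is $\{\max_j\eta_j-m(\eta)\le rL\}$. It is subcritical for $r<1/2$ and supercritical for $r>1/2$.
- **Sub-Gaussian upper tail.** If $I(x)=x^2/v$, the class requires that at most a fraction $e^{-u^2/(2v)}$ of the means lie $u$ or more above the median, for every $u>0$. It is subcritical for $v<1/3$ and supercritical for $v>1/3$. By (3) it contains the vector (2).

An informal calculation explains the definition. Suppose most rivals have mean zero, so that the maximum is near $L$. A cluster of rivals with mean $xL$ influences the maximum once it has about $p^{(1-x)^2}=p^{1-x(2-x)}$ members. Near the maximum it contributes only a few observations, so we must look for it at lower levels. Lowering the level by $u/L$ multiplies the expected count from the cluster by about $e^{(1-x)u}$, and the standard deviation of the count from the other rivals by about $e^{u/2}$. The cluster emerges from the noise if $x<1/2$ and stays hidden if $x>1/2$.

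### 3.2 Adaptation below the threshold

We estimate $\eta$ by fitting the exceedance counts $N(y)=\#\{j:X_j>y\}$. Define the discrepancy
$$
d(\eta)=\sup_y\frac{|N(y)-M_\eta(y)|}{\sqrt{1+M_\eta(y)}},
$$
and, for $0<\kappa\le1/4$, the sets
$$
\mathcal S_p(\kappa)=\{\eta:\ n_\eta(x)\le p^{(1-x)^2-\kappa}\text{ for all }x\in[\tfrac12-\kappa,1]\}.
$$
These sets grow as $\kappa$ decreases. Given a tolerance $a$, find the least integer $i\ge4$ for which $\mathcal S_p(1/i)$ contains a vector with rational coordinates and discrepancy less than $4a$. Let $\hat\eta$ be the first such vector in a fixed enumeration, or let $\hat\eta=X$ if there is no such $i$. Rational coordinates are used only to ensure measurability. Choosing the most regular model that passes a goodness-of-fit test is a familiar device; see Donoho (1988). Our interval is $\hat C=C_{\hat\eta}$.

**Theorem 2.** *Let $I$ be subcritical. There are positive constants $\gamma$, $B$ and $p_0$, depending only on $I$ and $\alpha$, such that the following statements hold whenever $p\ge p_0$, $(\log p)^2\le a\le p^\gamma$, $\eta\in\mathcal H_p(I)$ and $c(\eta,\theta)\ge e^{-a}$.*

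1. *With $P_{\eta,\theta}$-probability at least $1-2e^{-a}$, each endpoint of $\hat C$ is within $Bp^{-\gamma}|C_\eta|$ of the corresponding endpoint of $C_\eta$.*
2. *For every $t\in\mathbb R$, the $P_{\eta,\theta}$-probability that $t$ belongs to exactly one of $\hat C$ and $C_\eta$ is at most $Bp^{-\gamma}$. In particular,*
$$|P_{\eta,\theta}(\theta\in\hat C)-(1-\alpha)|\le Bp^{-\gamma}.$$
3. *The ratio $E_{\eta,\theta}|\hat C|\,/\,E_{\eta,\theta}|C_\eta|$ is within $Bp^{-\gamma}$ of one.*

The proof is in Appendix B. The choice $a=(\log p)^2$ gives one procedure that works for every subcritical envelope. The condition on $\theta$ is mild. In a subcritical class all means are below $m(\eta)+L$, so $c(\eta,\theta)\ge\frac12\bar\Phi\{m(\eta)+2L-\theta\}$. For large $p$ the theorem therefore covers every $\theta\ge m(\eta)-\sqrt a$.

The fit required of $\hat\eta$ is very loose. At levels where one rival is expected, it allows the fitted count to be wrong by a multiple of $a$. The main step of the proof, Lemma 5, shows that within $\mathcal S_p(\kappa)$ a loose fit at all levels forces a nearly exact fit at the highest ones. The looseness is also why $\hat\eta$ needs no adjustment for selection.

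### 3.3 Failure of adaptation above the threshold

Let $C_0$ be the oracle interval for $\eta=0$, the case of identical rivals. Above the threshold, a procedure cannot compete with the oracle even in this case without losing its coverage elsewhere.

**Theorem 3.** *Let $I$ be supercritical. Let $C=C(X,Y)$ be any sequence of confidence procedures such that*
$$
\liminf_{p\to\infty}P_{0,0}(0\in C)\ge1-\alpha \tag{4}
$$
*and, for both $\theta=L/2$ and $\theta=-L/2$,*
$$
\limsup_{p\to\infty}\,\{P_{0,\theta}(0\in C)-P_{0,\theta}(0\in C_0)\}\le0. \tag{5}
$$
*Then*
$$
\inf\{P_{\eta,0}(0\in C):\ \eta\in\mathcal H_p(I),\ c(\eta,0)\ge p^{-2}\}\to0 .
$$

The proof is in Appendix B. The procedure need not be equivariant, interval-valued or of plug-in form. All parameter values in the theorem have $c(\eta,\theta)\ge e^{-(\log p)^2}$ for large $p$. Hence no procedure satisfies the second statement of Theorem 2 on a supercritical class, even with $Bp^{-\gamma}$ replaced by $o(1)$.

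The same threshold governs a problem that involves no selection: estimating the distribution of the maximum from one observation per group.

**Corollary 1.** *If $I$ is subcritical and $a=(\log p)^2$, then for some $\gamma>0$,*
$$
\sup_{\eta\in\mathcal H_p(I)}\Pr\Big(\sup_y|H_{\hat\eta}(y)-H_\eta(y)|>p^{-\gamma}\Big)\to0 .
$$
*If $I$ is supercritical, no estimator of $H_\eta$ based on $X$ is consistent in the supremum norm uniformly over $\mathcal H_p(I)$.*

## 4 Discussion

Whether the oracle can be learned depends on how the strongest rivals reach the top. If every cluster that matters needs noise of more than $\frac12\sqrt{2\log p}$ to get there, it has enough members just below the top to reveal its influence. If the class allows a cluster that needs less, that cluster can change the correct selection adjustment by an arbitrarily large amount and still escape reliable detection. Theorems 1 and 2 also suggest a design principle: an estimate of the rival means should be judged by whether it reproduces the observed exceedance counts, which the posterior means do not.

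The results have several limitations. Theorem 2 identifies the threshold but is not a practical guarantee at moderate $p$. The exponent $\gamma$ from our proof is very small, the estimate is defined by a search for which we give no efficient algorithm, and we have not studied it numerically. We assume equal, known variances, and we leave open the envelopes that touch the critical curve without crossing it, such as $r=1/2$ and $v=1/3$. Finally, Theorem 3 concerns procedures that match the oracle. It does not exclude less powerful intervals that are valid over a supercritical class, or oracle performance within a narrower parametric family.

## Appendix A. Auxiliary results

*Proof of Lemma 1.* We have $\ell=\log J_+-\log J_-$, where
$$
J_\pm(t)=\int_0^\infty e^{\pm(t-y)u-u^2/2}H_\eta(y\pm u)\,du. \tag{6}
$$
Let $V$ have density $e^{g(u)}\propto\phi(u-t)H_\eta(u)$. Since $-1<(\log\Phi)''<0$, we have $-(p+1)\le g''\le-1$. Let $V_+$ be distributed as $V-y$ given $V>y$, and $V_-$ as $y-V$ given $V<y$. Differentiating (6) gives
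$$
\ell'=EV_++EV_-,\qquad \ell''=\operatorname{Var}V_+-\operatorname{Var}V_- .
$$
A nonnegative variable with a log-concave density has increasing failure rate, so its variance is at most its squared mean (Barlow and Proschan, 1975, Chapter 4). This gives $|\ell''|\le(\ell')^2$.

If $g'(y)\ge0$, then $g(y+u)+(p+1)u^2/2$ is nondecreasing in $u\ge0$, so $V_+$ is stochastically larger than the absolute value of a $N(0,1/(p+1))$ variable. If $g'(y)\le0$, the same is true of $V_-$. Thus $\ell'\ge\sqrt{2/\{\pi(p+1)\}}$, which proves that $\ell$ increases from $-\infty$ to $\infty$ and gives the upper bound on the width.

Integration by parts gives $1=\operatorname{Cov}(-g'(V),V)$, and this is at least $\operatorname{Var}V$ because $-g'(u)-u$ is nondecreasing. With $U=\Pr(V<y)$, the law of total variance gives $\operatorname{Var}V\ge U(1-U)(\ell')^2$. For $t\in C_\eta(y)$ we have $U(1-U)\ge\alpha/4$, so $\ell'\le2/\sqrt\alpha$. The lower bound on the width follows. $\square$

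**Lemma 2.** *For all large $p$, all $a\ge(\log p)^2$ and all $(\eta,\theta)$ with $c(\eta,\theta)\ge e^{-a}$, the event*
$$
G=\{d(\eta)<4a,\ H_\eta(Y)>e^{-2a}\}
$$
*satisfies $P_{\eta,\theta}(G)\ge1-2e^{-a}$. Also, $\Pr\{d(\eta)\ge4a\}\le e^{-2a}$.*

*Proof.* Define $y_i$ by $M_\eta(y_i)=i$ for $0\le i\le p$, with $y_0=\infty$ and $y_p=-\infty$. By Bernstein's inequality, $|N(y_i)-i|\le\sqrt{6ai}+3a$ for all $i$, except with unconditional probability at most $2pe^{-3a}\le e^{-2a}$. Both $N$ and $M_\eta$ are monotone, so these inequalities imply $d(\eta)\le\sqrt{6a}+3a+1<4a$. Conditioning on $Y$ shows that $\Pr\{X\prec Y,\ H_\eta(Y)\le e^{-2a}\}\le e^{-2a}$. Now add the two bounds and divide by $c(\eta,\theta)$. $\square$

**Lemma 3.** *For $p\ge2$, $\delta\ge0$ and all $\eta$ and $y$,*
$$M_\eta(y-\delta)\le e^{\delta(L+1)}\{1+M_\eta(y)\}.$$

*Proof.* The function $\phi/\bar\Phi$ is at most $L+1$ on $(-\infty,L]$. With $u_j=\min(y-\eta_j,L)$, it follows that
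$$
\bar\Phi(y-\eta_j-\delta)\le\bar\Phi(u_j-\delta)\le e^{\delta(L+1)}\bar\Phi(u_j)\le e^{\delta(L+1)}\{\bar\Phi(y-\eta_j)+1/p\}.
$$
Sum over $j$. $\square$

In the next two lemmas $\kappa\in(0,1/4]$ is fixed, and how large $p$ must be depends only on $\kappa$. We write $s_j=(y-\eta_j)/L$ and $s_*=(1+\kappa)/2$.

**Lemma 4.** *For all large $p$, if $\eta\in\mathcal S_p(\kappa)$ and $M_\eta(y)\le p^{\kappa/8}$, then*
$$
\sum_{j:\,s_j<s_*}\bar\Phi(y-\eta_j)\le p^{-\kappa/4}
\qquad\text{and}\qquad
0\le-\log H_\eta(y)-M_\eta(y)\le p^{-\kappa/4}M_\eta(y).
$$

*Proof.* By translation we may take $m(\eta)=0$. Then $M_\eta(u)\ge(p/2)\bar\Phi(u)$, which exceeds $p^{\kappa/8}$ at $u=(1-\kappa/8)L$ for large $p$. So $y>(1-\kappa/8)L$, and $s_j<s_*$ implies $\eta_j>(\frac12-\kappa)L$. Also $n_\eta(1)\le p^{-\kappa}<1$, so every $\eta_j$ is less than $L$.

Partition $[\frac12-\kappa,1)$ into at most $8/\kappa$ intervals of length at most $\kappa/8$. The indices with $\eta_j/L$ in the interval starting at $x$ contribute at most
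$$
p^{(1-x)^2-\kappa}\,p^{-(1-x-\kappa/4)_+^2}\le p^{-\kappa/2}.
$$
This proves the first claim. Consequently every $\bar\Phi(y-\eta_j)$ is at most $p^{-\kappa/4}$, since those with $s_j\ge s_*$ are at most $p^{-1/4}$. The second claim follows from $0\le-\log(1-u)-u\le u^2$ for $0\le u\le1/2$. $\square$

The following lemma is deterministic: it holds for every data vector $X$ and every candidate $\eta$, whether or not $\eta$ generated $X$. Its proof approximates a functional by a polynomial whose terms have unbiased estimates, a strategy used by Lepski et al. (1999) and Cai and Low (2011). Binomial tail probabilities were used in a different extrapolation problem by Efron and Thisted (1976).

**Lemma 5.** *There is a constant $\nu\in(0,\kappa/4)$, depending only on $\kappa$, with the following property. For all large $p$ there is a function $\tilde M(y)$, depending only on $X$, $p$ and $\kappa$, such that*
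$$
|\tilde M(y)+\log H_\eta(y)|\le p^{-\nu}\{1+d(\eta)\}\{1+M_\eta(y)\}
$$
*whenever $\eta\in\mathcal S_p(\kappa)$ and $M_\eta(y)\le p^{\kappa/8}$.*

*Proof. Step 1: weighted counts.* For $\delta>0$ let
$$
g_\delta(x)=1\{x>y-\delta\}\,e^{\delta(y-x)-\delta^2/2},\qquad T_\delta=\sum_jg_\delta(X_j).
$$
Completing the square gives the identity
$$
\int g_\delta(x)\phi(x-\eta_j)\,dx=e^{\delta(y-\eta_j)}\bar\Phi(y-\eta_j).
$$
The function $g_\delta$ jumps to $e^{\delta^2/2}$ at $y-\delta$ and then decreases to zero, so
$$
T_\delta=e^{\delta^2/2}N(y-\delta)+\int_{y-\delta}^\infty g_\delta'(x)N(x)\,dx.
$$
Replacing $N$ by $M_\eta$ on the right gives $\sum_j\int g_\delta(x)\phi(x-\eta_j)\,dx$. Subtracting, and then using Lemma 3,
$$
\begin{aligned}
\Big|T_\delta-\sum_je^{\delta(y-\eta_j)}\bar\Phi(y-\eta_j)\Big|
&\le2e^{\delta^2/2}d(\eta)\sqrt{1+M_\eta(y-\delta)}\\
&\le3e^{\delta^2/2+\delta(L+1)/2}d(\eta)\sqrt{1+M_\eta(y)} .
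\end{aligned} \tag{7}
$$

*Step 2: a polynomial.* Set
$$
h=8/\kappa,\qquad n=\lfloor L^2/h^2\rfloor,\qquad w_*=e^{h(s_*-2)},\qquad \omega=e^{1-3h/2}=e^{-3}w_*,
$$
and take $p$ large enough that $L\ge h$. With $k=\lceil nw_*/2\rceil$, define
$$
R(w)=\sum_{i=k}^n\binom ni w^i(1-w)^{n-i}=\sum_{i=1}^nq_iw^i .
$$
On $[0,1]$ this is a binomial tail probability, so $0\le R\le1$ there. Chernoff's bound gives $1-R\le e^{-nw_*/8}$ on $[w_*,1]$. For $w>1$, writing $1-R$ as the sum over $i<k$ gives $|1-R(w)|\le(2w)^n$. Expanding $(1-w)^{n-i}$ shows that the coefficients satisfy
$$
\sum_i|q_i|\omega^i\le\sum_{i=k}^n\binom ni\omega^i(1+\omega)^{n-i}\le e^{-k}(1+\omega+e\omega)^n\le e^{-k+4n\omega}\le e^{-nw_*/4}. \tag{8}
$$

*Step 3: noise.* Define $\tilde M(y)=\sum_{i=1}^nq_ie^{-2hi}\,T_{ih/L}$, and put $w_j=e^{h(s_j-2)}$. For $\delta=ih/L$ with $i\le n$, we have $\delta^2/2+\delta(L+1)/2\le i(1+h/2)$. Hence (7) and (8) give
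$$
\Big|\tilde M(y)-\sum_jR(w_j)\bar\Phi(y-\eta_j)\Big|\le3e^{-nw_*/4}d(\eta)\sqrt{1+M_\eta(y)}. \tag{9}
$$

*Step 4: bias.* We bound $\sum_j|1-R(w_j)|\bar\Phi(y-\eta_j)$ in three parts.

- The terms with $s_j<s_*$ total at most $p^{-\kappa/4}$, by Lemma 4.
- The terms with $s_*\le s_j\le2$ total at most $e^{-nw_*/8}M_\eta(y)$.
- If $s_j>2$, then $(2w_j)^n\le e^{nhs_j}\le p^{s_j/2}$, because $nh\le2(\log p)/h$ and $h\ge32$. Each such term is at most $p^{s_j/2-s_j^2}\le p^{-3}$, so these total at most $p^{-2}$.

Finally, $e^{-nw_*/8}\le e\,p^{-w_*/(4h^2)}$. Combining these bounds with (9) and the second claim of Lemma 4 proves the lemma with $\nu=w_*/(5h^2)$. $\square$

## Appendix B. Proofs of main results

### Proof of Theorem 2

The function $I(x)-x(2-x)$ is lower semicontinuous and positive on $[\frac12,1]$, so it is bounded away from zero on a neighborhood of that interval. We can therefore choose $\kappa\le1/8$, the reciprocal of an integer, such that $\mathcal H_p(I)\subset\mathcal S_p(2\kappa)$ for all $p$. Take $\nu$ from Lemma 5 for this $\kappa$, and put $\gamma=\nu/6$ and $\varepsilon=p^{-\gamma}$. Throughout, $p$ exceeds a constant depending only on $I$ and $\alpha$. In Steps 1–3 we work on the event $G$ of Lemma 2.

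*Step 1: the fitted distribution of the maximum.* If $\max_j|\eta_j'-\eta_j|\le\kappa L/4$, then for $x\in[\frac12-\kappa,1]$,
$$
n_{\eta'}(x)\le n_\eta(x-\kappa/2)\le p^{(1-x+\kappa/2)^2-2\kappa}\le p^{(1-x)^2-\kappa}.
$$
Since $d$ is continuous and $d(\eta)<4a$, some rational vector in $\mathcal S_p(\kappa)$ has discrepancy less than $4a$. By construction, then, $\hat\eta\in\mathcal S_p(\kappa)$ and $d(\hat\eta)<4a$.

Define $y_*$ by $M_\eta(y_*)=a^3$. For $y\ge y_*$, the bound $d(\eta)<4a$ gives $N(y)\le2a^3$, and then $d(\hat\eta)<4a$ gives $M_{\hat\eta}(y)\le3a^3\le p^{\kappa/8}$. So Lemma 5 applies to both $\eta$ and $\hat\eta$, with the same $\tilde M(y)$, and
$$
|\log H_{\hat\eta}(y)-\log H_\eta(y)|\le2p^{-\nu}(1+4a)(1+3a^3)\le\varepsilon\qquad(y\ge y_*). \tag{10}
$$
By monotonicity and $H_\eta\le e^{-M_\eta}$, it follows that
$$
\max\{H_\eta(y),H_{\hat\eta}(y)\}\le2e^{-a^3}\qquad(y\le y_*). \tag{11}
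$$

*Step 2: the log odds.* Write $\ell(t)=\ell_\eta(t,Y)$ and $\hat\ell(t)=\ell_{\hat\eta}(t,Y)$, and let $J_\pm$ and $\hat J_\pm$ be the corresponding integrals (6). We claim that
$$
|\hat\ell(t)-\ell(t)|\le4\varepsilon\quad\text{whenever }\ell(t)\ge-K-1. \tag{12}
$$
On $G$ we have $M_\eta(Y)<2a$, so Lemma 3 gives $M_\eta(Y-2/L)\le16a$. Thus $Y-2/L>y_*$, and Lemma 4 gives $H_\eta(Y-2/L)\ge e^{-32a}$.

Let $D=Y-t$ and $D_0=40aL$. At $D=D_0$ we have $J_+\le2$, while restricting the integral to $[1/L,2/L]$ gives $J_-\ge L^{-1}e^{8a-2/L^2}$. Hence $\ell(Y-D_0)<-K-1$, and every $t$ in (12) has $D<D_0$.

For such $t$, consider the contribution of $u>Y-y_*$ to either $J_-$ or $\hat J_-$. By (11), its ratio to $J_-$ is at most
$$
2e^{-a^3+32a}\,\frac{\int_0^\infty e^{Du-u^2/2}\,du}{\int_0^{1/L}e^{Du-u^2/2}\,du}
\le6L\exp\{-a^3+32a+1600a^2\log p\}\le\varepsilon .
$$
The first inequality holds because the ratio of integrals increases with $D$ and is at most $3Le^{D_0^2/2}$ at $D_0$. The second uses $a\ge(\log p)^2$. Together with (10), this gives
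$$
e^{-\varepsilon}\le\hat J_+/J_+\le e^\varepsilon,\qquad e^{-\varepsilon}(1-\varepsilon)\le\hat J_-/J_-\le e^\varepsilon+\varepsilon,
$$
and (12) follows.

*Step 3: the endpoints.* Let $\tau$ be the inverse function of $\ell$, so that the oracle endpoints are $\tau(\pm K)$. By (12) and the monotonicity of $\hat\ell$, the endpoints of $\hat C$ lie in the intervals $[\tau(\pm K-4\varepsilon),\tau(\pm K+4\varepsilon)]$. Lemma 1 gives $|(\log\tau')'|\le1$. The average of $\tau'$ over $[-K,K]$ is $|C_\eta|/(2K)$, so $\tau'\le e^{2K+2}|C_\eta|/(2K)$ on $[-K-1,K+1]$. With Lemma 2, this proves statement 1.

*Step 4: coverage and power.* Fix $t$. On $G$, (12) and monotonicity show that $t$ can belong to exactly one of the two intervals only if $\ell(t)$ is within $4\varepsilon$ of $K$ or $-K$.

The variable $U=1/(1+e^{\ell(t)})$ is an increasing function of $Y$ that is uniform under $P_{\eta,t}$. The likelihood ratio of $P_{\eta,\theta}$ to $P_{\eta,t}$ is proportional to $e^{(\theta-t)Y}$, so under $P_{\eta,\theta}$ the density of $U$ is monotone on $(0,1)$. Its value at $u$ is therefore at most $1/\min(u,1-u)$. Since $|dU/d\ell|=U(1-U)$, the density of $\ell(t)$ is at most one. The probability in statement 2 is thus at most $16\varepsilon+2e^{-a}$, which is at most $17\varepsilon$.

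*Step 5: expected width.* On $G$ the two widths differ by at most a constant times $\varepsilon|C_\eta|$. Off $G$ they differ by at most $K\sqrt{2\pi(p+1)}$, by Lemma 1. Since $e^{-a}\sqrt p\le\varepsilon$ and $|C_\eta|\ge K\sqrt\alpha$, statement 3 follows. $\square$

### Proof of Theorem 3

Define $b=b_p$ by $p\bar\Phi(b)=1$, so that $b/L\to1$, and let $Z=b(Y-b)$. We use Mills' ratio, $\bar\Phi(u)\sim\phi(u)/u$ as $u\to\infty$, without further comment.

*Step 1: $C$ agrees with the oracle under $P_{0,0}$.* For $\theta\in\{0,\pm L/2\}$, the density of $Z$ under $P_{0,\theta}$ is proportional to
$$
\exp\{-(1-\theta/b)z-z^2/(2b^2)\}\,\Phi(b+z/b)^p. \tag{13}
$$
This converges pointwise to $\exp\{-(1-\theta/L)z-e^{-z}\}$, where $\theta/L\in\{0,\pm\frac12\}$. The function $p\log\Phi(b+z/b)$ is negative and concave, and its slope at $z=-1$ tends to $e$. For large $p$ it is therefore at most $2(z+1)$ on $z\le-1$, and (13) is dominated by $e^{2-|z|/4}$. Hence the normalizing constants converge to positive limits.

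It follows that the likelihood ratios of $P_{0,\pm L/2}$ to $P_{0,0}$ are $k_\pm e^{\pm\zeta Z}$, where $\zeta=L/(2b)\to\frac12$ and $k_\pm$ have finite positive limits. It also follows that $\{0\in C_0\}=\{z_1<Z<z_2\}$, where the quantiles $z_1$ and $z_2$ converge to finite limits $z_1^*<z_2^*$.

We now use a Neyman–Pearson argument. Let $\bar z=(z_1+z_2)/2$ and
$$
\psi(z)=\frac{\cosh\{\zeta(z-\bar z)\}}{\cosh\{\zeta(z_2-\bar z)\}}-1 .
$$
This function is negative on $(z_1,z_2)$ and nonnegative elsewhere. Moreover, $1+\psi(Z)$ is a combination of the two likelihood ratios with positive, bounded coefficients. Let $\chi=1\{0\in C\}$ and $\chi_0=1\{0\in C_0\}$. Then (4) and (5) give
$$
E_{0,0}\big[\,|\chi-\chi_0|\,|\psi(Z)|\,\big]=E_{0,0}\big[(\chi-\chi_0)\psi(Z)\big]\le o(1).
$$
Since $|\psi(Z)|$ converges in distribution to an almost surely positive variable,
$$
P_{0,0}(\chi\ne\chi_0)\to0. \tag{14}
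$$

*Step 2: a hidden cluster.* Choose $x\in(\frac12,1)$ with $I(x)<x(2-x)$. Put $s=1-x<\frac12$ and $\mu=xL$. Fix $\lambda>0$ and let
$$
q=\frac{\lambda}{p\bar\Phi(b-\mu)}=p^{s^2-1+o(1)}.
$$
Let $\Pi$ be the distribution under which the $\eta_j$ are independent, each equal to $\mu$ with probability $q$ and to $0$ otherwise. If $\eta\sim\Pi$, the $X_j$ are independent with distribution function $F(u)=(1-q)\Phi(u)+q\Phi(u-\mu)$, and
$$
F(b+z/b)^p\to\exp(-e^{-z}-\lambda e^{-sz}). \tag{15}
$$
Let $Q$ be the distribution of $(X,Y)$ given $X\prec Y$ in this model, with $\theta=0$. Writing $\bar c=\int c(\eta,0)\,d\Pi(\eta)$, we have
$$
Q=\int P_{\eta,0}\,d\Pi^*(\eta),\qquad d\Pi^*(\eta)=c(\eta,0)\,d\Pi(\eta)/\bar c. \tag{16}
$$

Because $F\le\Phi$, the domination in Step 1 still applies. Under $Q$, therefore, $Z$ converges in distribution to a variable $Z_\lambda$ with density proportional to $\exp(-z-e^{-z}-\lambda e^{-sz})$. For the same reason $\bar c/c(0,0)$ has a positive limit, where $c(0,0)=1/(p+1)$. Both $d\Pi^*/d\Pi$ and the ratio of the densities of $Y$ under $Q$ and $P_{0,0}$ are at most $c(0,0)/\bar c$, so they are bounded uniformly in $p$.

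*Step 3: contiguity.* Given $Y=y=b+z/b$, the $X_j$ are independent draws from $F$ truncated at $y$ under $Q$, and from $\Phi$ truncated at $y$ under $P_{0,0}$. Let $\Delta(y)$ be the chi-squared divergence of the first truncated distribution from the second. Their density ratio at $u$ is proportional to $1-q+qe^{\mu u-\mu^2/2}$, so
$$
\Delta(y)\le\frac{q^2e^{\mu^2}\Phi(y-2\mu)}{(1-q)^2\Phi(y)}.
$$
Uniformly for bounded $z$, we have $2\mu-y\sim(1-2s)L$, $p\phi(y)\sim Le^{-z}$ and $pq\phi(y-\mu)\sim\lambda sLe^{-sz}$. Using the identity $e^{\mu^2}\phi(y-2\mu)=\phi(y-\mu)^2/\phi(y)$, we obtain
$$
p\Delta(y)\le\{1+o(1)\}\frac{\{pq\phi(y-\mu)\}^2}{p\phi(y)\,(2\mu-y)}\to\frac{\lambda^2s^2}{1-2s}\,e^{(1-2s)z}. \tag{17}
$$
This is the step that requires $x>1/2$.

The conditional likelihood ratio of $X$ given $Y=y$ has second moment $\{1+\Delta(y)\}^p$. Hence, for every fixed $z_0$, the quantity $E_{0,0}[(dQ/dP_{0,0})^2\,1\{|Z|\le z_0\}]$ is bounded in $p$. The Cauchy–Schwarz inequality, (14) and the tightness of $Z$ under $Q$ now give $Q(\chi\ne\chi_0)\to0$. Therefore
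$$
\limsup_{p\to\infty}Q(0\in C)\le\Pr(Z_\lambda\le z_2^*). \tag{18}
$$

*Step 4: return to fixed means.* Under $\Pi$ the number of nonzero means has expectation $p^{s^2+o(1)}$, and $s^2<1-I(x)$. By Markov's inequality, this number is at most $\min\{p^{1-I(x)},p/4\}$ with probability tending to one. In that case $m(\eta)=0$, and $\eta\in\mathcal H_p(I)$ because $I$ is nondecreasing. Since $d\Pi^*/d\Pi$ is bounded, $\Pi^*\{\mathcal H_p(I)\}\to1$. Also $\Pi^*\{c(\eta,0)<p^{-2}\}\le p^{-2}/\bar c\to0$.

By (16) and (18), the upper limit of the infimum in the theorem is at most $\Pr(Z_\lambda\le z_2^*)$, for every $\lambda$. Comparing the mass of $Z_\lambda$ below $z_2^*$ with its mass above $z_2^*+1$ bounds this probability by a constant times $\exp\{-\lambda e^{-sz_2^*}(1-e^{-s})\}$. Letting $\lambda\to\infty$ completes the proof. $\square$

### Proof of Corollary 1

Suppose $I$ is subcritical. The bounds (10) and (11) use only $d(\eta)<4a$, which by Lemma 2 has unconditional probability at least $1-e^{-2a}$. They imply $\sup_y|H_{\hat\eta}(y)-H_\eta(y)|\le p^{-\gamma}$.

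Suppose $I$ is supercritical, and take $\Pi$ and $F$ as above with $\lambda=1$. Consider events, depending only on $X$, whose probabilities tend to zero when $\eta=0$. For fixed $z$, their probabilities still tend to zero given $\max_jX_j<b+z/b$. By (17), the same is then true of their conditional probabilities when the $X_j$ are drawn from $F$. By (15), the limiting probability of the conditioning event under $F$ tends to one as $z\to\infty$. So the unconditional probabilities under $F$ also tend to zero.

An estimator of $H_\eta(b)$ that is consistent at $\eta=0$ therefore converges to $e^{-1}$ in probability when $\eta\sim\Pi$ as well. But $pq\to\infty$, so the law of large numbers gives $H_\eta(b)\to e^{-2}$ in $\Pi$-probability. Since $\Pi\{\mathcal H_p(I)\}\to1$, the estimator is not uniformly consistent over $\mathcal H_p(I)$. $\square$
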